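\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lam}{\Lambda}
\newcommand{\tz}{\theta_0}
\newcommand{\tes}{\hat\theta_N}
\newcommand{\p}{\partial}
\newcommand{\M}{\mathcal{M}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}

\title{Global likelihood analysis of generalized hyperbolic mixed-effects models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood fitting of generalized hyperbolic mixed-effects models is sensitive to the initial value, and local maxima are commonly held responsible. We study whether they exist in large samples when the location, the scale, and the shape of the mixing distribution are all estimated. For symmetric models with a balanced design, the true value is the only stationary point of the limit log-likelihood. The same holds for the Student-$t$ linear mixed-effects model with unknown degrees of freedom and an unbalanced design. In the balanced generalized hyperbolic case with log-linear or unstructured scale, we further show that the EM algorithm reaches an asymptotically efficient estimator from an arbitrary initial value. Finally, the stationary point remains unique for the skewed multivariate hyperbolic distribution, whereas skewness combined with a single covariate can create an inconsistent local maximum.
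\end{abstract}

\section{Introduction}

Individuals in a longitudinal study typically differ in their variability as well as in their level. A tractable description of the data $Y_i\in\R^{n_i}$ from the $i$th individual is the normal variance-mean mixture
\begin{equation}\label{model}
Y_i=x_i\beta+s_iv_i+\sqrt{v_i}\,\Lam_i^{1/2}\epsilon_i,\qquad i=1,\dots,N.
\end{equation}
Here $x_i$ is a design matrix, $s_i\in\R^{n_i}$ and the positive definite $\Lam_i$ are parametric functions of covariates, $v_i>0$ are i.i.d., and $\epsilon_i\sim N(0,I_{n_i})$, all random variables being independent. If $v_i$ has the generalized inverse Gaussian (GIG) distribution, with density proportional to $v^{\lambda-1}\exp\{-(\delta^2/v+\gamma^2v)/2\}$, then $Y_i$ is generalized hyperbolic (GH). Fujinaga and Masuda \cite{FM} proposed this model as an alternative, with explicit likelihood, to the mixed-effects location-scale model of \cite{HMD}.

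We call \eqref{model} \textit{symmetric} if $s_i=0$. A symmetric model can still carry random effects in both location and scale: the choice $\Lam_i=z_iDz_i^\top+\sigma^2I_{n_i}$ gives the Laird--Ware model \cite{LW} with an individual random scale. For inverse-gamma $v_i$, this is the Student-$t$ linear mixed-effects model of \cite{PLW}.

\subsection{The local-maxima problem}

The theory in \cite{FM} provides one efficient local maximizer of the likelihood, assuming that the information does not degenerate. In the experiments there, the estimate of the GIG parameters depended heavily on where the search began. The authors attributed this to local maxima and went around it with a one-step estimator built on moment estimates. Numerical difficulties are also documented for the univariate GH distribution \cite{vWAB}. It has remained unclear whether wrong local maxima really exist, and whether a likelihood algorithm can be trusted without a consistent initial estimator.

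For i.i.d.\ Student-$t$ data with \textit{known} degrees of freedom, uniqueness of the location and scatter estimates is classical \cite{KT}. When the degrees of freedom are estimated too, \cite{HHLS} studies the existence of a maximizer and monotone algorithms. The EM algorithms for the $t$ and GH families \cite{LR,Pro} come with the general guarantee of \cite{Wu}, which concerns only stationary points. Global results are available for finite Gaussian mixtures \cite{XHM,BB}, where wrong local maxima may also occur \cite{JZBWJ}. Counting sign changes in mixture likelihoods goes back at least to \cite{Lin} and is the main tool of \cite{BB}; Section \ref{sec_shape} uses the same idea for a continuous mixing law. We know of no earlier global result for the $t$ or GH family in which the shape is estimated.

\subsection{Our objective}

We study the limit $L$ of the normalized log-likelihood $\ell_N/N$ over the whole parameter space, for a correctly specified model. A design is called \textit{balanced} if all $n_i$ are equal; the covariates and the sampling times may still vary with $i$. Our results are as follows.
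\begin{itemize}
\item In the balanced symmetric model with linear or log-linear scale structure, the true value is the only stationary point of $L$. The mixing law may be GIG with all three parameters unknown, inverse gamma, or log-normal (Theorem \ref{thm_bal}).
\item For the Student-$t$ linear mixed-effects model, this holds for every design with $n_i\ge2$. Indeed $L$ increases along two line segments from any point to the true value (Theorem \ref{thm_t}).
\item For the balanced symmetric GH model with log-linear or unstructured scale, the EM algorithm converges to an efficient estimator from any initial value (Theorem \ref{thm_EM}). Neither the boundaries $\delta=0$ and $\gamma=0$ nor the Gaussian limit can trap it.
\item The skewed hyperbolic distribution has a unique stationary point in every dimension (Theorem \ref{thm_hyp}). With both skewness and a covariate, wrong local maxima do exist, for every $\lambda$ and every $n$ (Theorem \ref{thm_bad}).
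\end{itemize}

Section \ref{sec_sym} treats the stationary points of symmetric models, Section \ref{sec_EM} the EM algorithm, and Section \ref{sec_skew} skewed models. Section \ref{sec_cr} lists what remains open. The longer calculations are collected in the appendices.

\section{Symmetric model}\label{sec_sym}

\subsection{Setup}

Let $s_i=0$, and let $\xi_i$ collect $n_i$ and the covariates of the $i$th individual. We drop the index $i$ where possible, and write $m=n/2$, $u=1/v$, and $y=\log u$.

\begin{assump}\label{as}~
\begin{enumerate}
\item The $\xi_i$ are non-random points of a compact metric space, and their empirical distribution converges weakly to a law $\Pi$ with full support. The size $n$ and all covariates are continuous functions of $\xi$.
\item The scale matrix has one of the following forms.
\begin{itemize}
\item[(L)] $\Lam(\xi,\tau)=\sum_l\tau_lC_l(\xi)$ with symmetric $C_l$, where $\tau$ ranges over the open cone on which $\Lam(\xi,\tau)$ is positive definite for all $\xi$.
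\item[(E)] $\Lam(\xi,\tau)=\diag(e^{w_1^\top\tau},\dots,e^{w_n^\top\tau})$, where $\tau\in\R^{p_\tau}$ and each $w_j$ has first entry $1$.
\end{itemize}
\item The maps $\beta\mapsto x(\cdot)\beta$ on $\R^{p_\beta}$ and $\tau\mapsto\Lam(\cdot,\tau)$ are injective.
\item The law $G$ of $u$ ranges over one of the following exponential families, with canonical statistic $T=(T_1,\dots,T_{p_\eta})$ and natural parameter $\eta$.
\begin{itemize}
\item[(F1)] $v$ is GIG with $\delta,\gamma>0$. Here $T=(u,v,\log u)$, or $T=(u,v)$ if $\lambda$ is known.
\item[(F2)] $v$ is inverse gamma, and $T=(u,\log u)$.
\item[(F3)] $v$ is log-normal, and $T=(\log u,(\log u)^2)$.
\end{itemize}
\end{enumerate}
\end{assump}

In each family the log-density $\kappa$ of $y$ is concave, and $\kappa'$ belongs to the span of $1$ and $T$. Rolle's theorem gives the Chebyshev property:
\begin{equation}\label{cheb}
\text{a nonzero element of $\mathrm{span}\{1,T_1,\dots,T_S\}$ has at most $S$ zeros,}\qquad S\le p_\eta.
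\end{equation}

Put $\theta=(\beta,\tau,\eta)$. The rescaling $(\Lam,v)\mapsto(c\Lam,v/c)$ does not change the law of $Y$. We identify parameters related in this way, and use the normalization $\kappa'(0)=0$ when coordinates are needed. The likelihood is constant along rescalings, so normalizing does not affect which points are stationary.

With $e=Y-x\beta$ and $q=e^\top\Lam^{-1}e/2$, the density of $Y$ is
\[
p_\theta(Y)=(2\pi)^{-m}|\Lam|^{-1/2}g(q),\qquad g(q)=E_G[u^me^{-uq}].
\]
The posterior law of $u$ is proportional to $u^me^{-uq}G(du)$. We denote its expectation by $E_G[\,\cdot\,|q]$ and put $\omega(q)=E_G[u|q]=-g'(q)/g(q)$. The score in a direction $(\dot\beta,\dot\tau,\dot\eta)$ is
\begin{equation}\label{score}
\omega(q)(x\dot\beta)^\top\Lam^{-1}e
+\tfrac12\big\{\omega(q)e^\top\Lam^{-1}\dot\Lam\Lam^{-1}e-\mathrm{tr}(\Lam^{-1}\dot\Lam)\big\}
+\big\{E_G[\psi|q]-E_G\psi\big\},\qquad\psi=\dot\eta^\top T.
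\end{equation}
Fix a true value $\tz$, and let $E_0$ be the expectation over $\xi\sim\Pi$ and $Y\sim p_0:=p_{\tz}$. We set
\[
\ell_N(\theta)=\sum_{i=1}^N\log p_\theta(Y_i),\qquad L(\theta)=E_0\log p_\theta(Y).
\]
By Appendix \ref{app_mom}, $L$ may be differentiated under the expectation.

We need two facts. First, under $p_\theta$ we have $q=\Gamma_m/u$, where $\Gamma_m$ denotes an independent gamma variable with shape $m$ and unit rate. The density of $q$ is $f(q)=q^{m-1}g(q)/\Gamma(m)$. As a sum of independent log-concave variables, $\log q$ has a log-concave density, and its logarithmic derivative is $m-q\omega(q)$. By analyticity,
\begin{equation}\label{mono}
\text{$q\omega(q)$ is strictly increasing and takes values on both sides of $m$.}
\end{equation}
Second, we use Descartes' rule for Laplace transforms; see \cite[Part V]{PS} and \cite{Kar}.
\begin{itemize}
\item[(D)] Let $h\not\equiv0$ be continuous on $(0,\infty)$ with at most $S$ sign changes, and let $\int_0^\infty e^{-qu}h(u)du$ converge absolutely for $q>q_*$. Then this transform has at most $S$ zeros in $(q_*,\infty)$, counted with multiplicity.
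\end{itemize}
For large $q$, the transform clearly has the sign that $h$ has near $0$.

\subsection{Balanced designs}\label{sec_bal}

We examine the three terms of \eqref{score} in turn. For fixed $\xi$, choose linear coordinates in which $\Lam_0=I_n$ and $\Lam^{-1}=\diag(r_1,\dots,r_n)$. In these coordinates $p_0$ is a strictly decreasing function of $|Y-x\beta_0|$.

\subsubsection{Step 1: location}

Put $d=x(\beta-\beta_0)$. For $\dot\beta=\beta_0-\beta$, the first term of \eqref{score} has conditional mean
\[
-\sum_jr_jd_jE_0[\omega(q)e_j\,|\,\xi].
\]
The true density of $e$ is a strictly decreasing function of $|e+d|^2$. Reversing the sign of $e_j$ leaves $q$ unchanged and lowers $|e+d|^2$ by $4e_jd_j$. Hence $E_0[\omega(q)e_j|\xi]$ has the sign of $-d_j$, and
\begin{equation}\label{loc}
(\beta_0-\beta)^\top\p_\beta L(\theta)>0\qquad\text{if }\beta\ne\beta_0,
\end{equation}
whatever $\tau$ and $\eta$ are.

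\subsubsection{Step 2: scale}

Now let $\beta=\beta_0$, and write $q_0=|e|^2/2$ and $W_j=e_j^2/|e|^2$. Given $\xi$, the vector $W$ is Dirichlet$(\frac12,\dots,\frac12)$ and independent of $q_0$, and
\[
q=Mq_0,\qquad M:=\sum_jr_jW_j.
\]
For $c>0$, let $\tau_c$ satisfy $\Lam(\cdot,\tau_c)=c\Lam_0$, and take $\dot\tau=\tau_c-\tau$. Then $\Lam^{-1}\dot\Lam=\diag(\varphi(cr_j))$, where $\varphi(r)=r-1$ under (L) and $\varphi(r)=\log r$ under (E). Since $E_0[W_j|\xi]=1/n$, the second term of \eqref{score} has mean
\[
E_0\Big[q_0\omega(Mq_0)\sum_jW_jr_j\varphi(cr_j)-m\sum_jW_j\varphi(cr_j)\Big].
\]
In both cases $r\varphi(cr)$ is convex in $r$, and $\varphi$ is concave. Applying Jensen's inequality to the two sums, we get
\begin{equation}\label{jensen}
(\tau_c-\tau)^\top\p_\tau L(\theta)\ge E_0[\varphi(cM)U_n(M)],\qquad
U_n(r):=E_0[rq_0\,\omega(rq_0)\,|\,n]-m.
\end{equation}
Thus a mismatch of scale matrices is reduced to a random scalar mismatch.

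So far the design has been arbitrary. Suppose now that $n$ is constant. By \eqref{mono}, $U_n$ is continuous and strictly increasing, and has a zero $r_*$. With $c=1/r_*$, the variable $\varphi(cM)U_n(M)$ is positive unless $M=r_*$. So $\p_\tau L(\theta)=0$ forces $M=r_*$ almost surely, that is, $\Lam=c\Lam_0$. After rescaling $\tz$, we may take $\Lam=\Lam_0$.

\subsubsection{Step 3: shape}\label{sec_shape}

Let $\beta=\beta_0$, $\Lam=\Lam_0$, and $G\ne G_0$. The last term of \eqref{score} has mean
\begin{equation}\label{shape}
\int_0^\infty(f_0-f)(q)\,E_G[\psi|q]\,dq,
\end{equation}
which is unchanged if a constant is added to $\psi$. Since $\log(dG_0/dG)$ lies in the span of $1$ and $T$, the density of $G_0-G$ has at most $p_\eta$ sign changes. By (D), $f_0-f$ changes sign at points $q_1<\dots<q_S$ with $1\le S\le p_\eta$.

Choose a nonzero $\psi\in\mathrm{span}\{1,T_1,\dots,T_S\}$ that solves the $S$ linear equations $E_G[\psi|q_j]=0$. The function $g(q)E_G[\psi|q]$ is the Laplace transform of $u^m\psi(u)G(du)$. By \eqref{cheb} and (D), the $q_j$ are its only zeros and they are simple. Replacing $\psi$ by $-\psi$ if necessary, we find that $E_G[\psi|q]$ has the sign of $f_0-f$. Then \eqref{shape} is positive, and $\theta$ is not stationary.

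\medskip
The three steps prove the following.

\begin{thm}\label{thm_bal}
Under Assumption \ref{as} with constant $n\ge1$, the true value $\tz$ is the only stationary point of $L$.
\end{thm}

\begin{rem}[Constraints]
The direction in Step 2 points to a multiple of $\tau_0$ under (L). Hence restricting $\tau$ to a convex cone containing $\tau_0$, for instance by requiring $D$ to be positive semidefinite in the Laird--Ware structure, creates no constrained stationary point either.
\end{rem}

\subsection{Unbalanced designs}

When $n$ varies, so does the zero of $U_n$, and we can no longer deal with the scale before the shape. In the Student-$t$ case there is one direction that moves both and raises the expected log-likelihood of every individual.

Under (F2) we rescale so that $u=\Gamma_k$. Then $Y$ has the $t$ distribution with $2k$ degrees of freedom and scatter matrix $\Lam/(2k)$, and $g(q)=\{\Gamma(k+m)/\Gamma(k)\}(1+q)^{-k-m}$. Let $\Psi$ be the digamma function. For $r>0$, put $X_m=r\Gamma_m/\Gamma_{k_0}$ and
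\begin{equation}\label{J}
J_m(r)=(r-1)\Big\{k-E\frac{k+m}{1+X_m}\Big\}+(k_0-k)\big\{\Psi(k+m)-\Psi(k)-E\log(1+X_m)\big\}.
\end{equation}
The first expression in braces is $U_n(r)$, and the second is the mean of the $k$-score when $q=rq_0$. Under (L) and at $\beta=\beta_0$, inequality \eqref{jensen} with $c=1$ therefore gives
\[
(\tau_0-\tau)^\top\p_\tau L(\theta)+(k_0-k)\,\p_kL(\theta)\ge E_0[J_m(M)].
\]
The following inequality is proved in Appendix \ref{app_t}.

\begin{lem}\label{lem_t}
Let $k,k_0,r>0$ and $(r,k)\ne(1,k_0)$. Then $J_m(r)>0$ for $m=1,\frac32,2,\frac52,\dots$
\end{lem}

Since $M=1$ almost surely only if $\tau=\tau_0$, the lemma and \eqref{loc} yield our second theorem.

\begin{thm}\label{thm_t}
Suppose that Assumption \ref{as} holds with {\rm(L)} and {\rm(F2)}, and that $n(\xi)\ge2$ for all $\xi$. For any $(\beta,\tau,k)$, the function $L$ is strictly increasing along the segment from $(\beta,\tau,k)$ to $(\beta_0,\tau,k)$, and then along the segment from there to $(\beta_0,\tau_0,k_0)$. The true value is the only stationary point of $L$.
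\end{thm}

\subsection{The sample likelihood}

The information matrix $\mathcal I=-\p_\theta^2L(\tz)$ of the normalized model is automatically nonsingular. To see this, suppose that \eqref{score} vanishes identically at $\tz$. Its odd part in $e$ gives $\dot\beta=0$. The remainder depends on the direction of $e$ unless $\dot\Lam=c(\xi)\Lam$ for a scalar $c(\xi)$. Integration by parts gives $q\omega(q)-m=E_G[\kappa'(y)|q]$, so $E_G[c(\xi)\kappa'+\psi|q]$ is constant in $q$. By (D), $c(\xi)\kappa'+\psi$ is constant in $y$. Hence $c$ does not depend on $\xi$, and the direction is that of the rescaling.

By Appendix \ref{app_mom}, $\ell_N/N$ and its first two derivatives converge in probability to those of $L$, uniformly on compact sets. If $\tz$ is the only stationary point, then on a compact set $\p_\theta L$ is bounded away from zero outside a small ball around $\tz$, while $\p_\theta^2L$ is negative definite on that ball. The usual Taylor expansion of the score now gives the following.

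\begin{cor}\label{cor}
In the setting of Theorem \ref{thm_bal} or \ref{thm_t}, let $K$ be any compact set of normalized parameters with $\tz$ in its interior. With probability tending to $1$, $\ell_N$ has exactly one stationary point $\tes$ in $K$, and this point maximizes $\ell_N$ over $K$. It is asymptotically efficient:
\[
\sqrt N(\tes-\tz)=\mathcal I^{-1}N^{-1/2}\p_\theta\ell_N(\tz)+o_p(1)\xrightarrow{\mathcal L}N(0,\mathcal I^{-1}).
\]
\end{cor}

\section{Global convergence of the EM algorithm}\label{sec_EM}

An algorithm might still leave every compact set, so Corollary \ref{cor} is not yet a convergence result. In this section Assumption \ref{as} holds with constant $n\ge3$, and the family is (F1) with unknown $\lambda$. The scale is either (E) or unstructured, the latter meaning that $\Lam$ is an arbitrary positive definite matrix not depending on $\xi$.

The true value has $\delta_0,\gamma_0>0$, but the fitted law may also be gamma ($\delta=0$, $\lambda>0$) or inverse gamma ($\gamma=0$, $\lambda<0$). Put $a=\delta^2/2$ and $b=\gamma^2/2$. The normalization $\kappa'(0)=0$ reads $\lambda=b-a$, and then
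\begin{equation}\label{quad}
\kappa(y)=-a\,h(y)-b\,h(-y)+\text{const},\qquad h(y):=e^y-1-y,\qquad(a,b)\in[0,\infty)^2\setminus\{0\}.
\end{equation}
Let $\overline\Theta$ be the resulting parameter space, and put $\zeta=a+b$. The Gaussian limit corresponds to $\zeta\to\infty$.

We use the standard algorithm with conditional maximization steps \cite{MR,LR,Pro}. Given $\theta$, compute the weights $\omega=\omega(q)$ and the averaged posterior law $\widetilde G=E_0[G(\cdot|q)]$. Keeping them fixed, update as follows.
\begin{enumerate}
\item $\beta'$ minimizes $E_0[\omega\,(Y-x\beta')^\top\Lam^{-1}(Y-x\beta')]$.
\item $\tau'$ minimizes $E_0[\log|\Lam(\tau')|+\omega\,(Y-x\beta')^\top\Lam(\tau')^{-1}(Y-x\beta')]$.
\item $G'$ maximizes the $\widetilde G$-expectation of the log-density over all GIG laws, boundary cases included.
\end{enumerate}
Then rescale to the form \eqref{quad}. This defines a map $\M$ on $\overline\Theta$. The actual algorithm $\M_N$ has sample averages in place of $E_0$.

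\begin{thm}\label{thm_EM}~
\begin{enumerate}
\item For every $\theta\in\overline\Theta$, we have $\M^l\theta\to\tz$ as $l\to\infty$.
\item Let $n\ge p_\beta+3$, and let $K\subset\overline\Theta$ be any compact set. With probability tending to $1$ as $N\to\infty$, we have $\lim_{l\to\infty}\M_N^l\theta=\tes$ simultaneously for all $\theta\in K$, where $\tes$ is the efficient estimator of Corollary \ref{cor}.
\end{enumerate}
\end{thm}

The rest of this section is the proof. We write $\theta^{(l)}=\M^l\theta$.

\subsection{Step 1: fixed points}

Appendix \ref{app_mom} gives bounds valid for all $(a,b)$:
\begin{equation}\label{unif}
E_G[u|q]\le1+\frac{m+1}{q},\qquad E_G[v|q]\le1+\frac{q}{m-1}.
\end{equation}
They also control $E_G[|\log u|\,|q]$ and $\log g(q)$. Locally in $\theta$, all the integrands above are thus bounded by $C(1+|e|^{-2})(1+|e|^2)$, while the true density of $e$ is bounded by $Ce^{-|e|/C}$. As $n\ge3$, dominated convergence shows that $L$ and these expectations are continuous on $\overline\Theta$.

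Each of the three updates optimizes a coercive and strictly convex or concave function; for unstructured scale, use $\Lam^{-1}$ as the variable. In the third update coercivity holds because $\widetilde G$ has a density, so that $E_{\widetilde G}T$ is interior to the convex support of $T$ \cite[Chapter 9]{BN}. Hence the updates are unique and $\M$ is continuous. The optimality conditions of the third update are
\begin{equation}\label{KKT}
E_{G'}\log u=E_{\widetilde G}\log u,\qquad E_{G'}u\le E_{\widetilde G}u,\qquad E_{G'}v\le E_{\widetilde G}v,
\end{equation}
with equality for $u$ if $a'>0$, and for $v$ if $b'>0$. By the EM inequality, $L(\M\theta)-L(\theta)$ is at least the total gain in the expected complete-data log-likelihood from the three updates. We claim that
\begin{equation}\label{ascent}
L(\M\theta)>L(\theta)\qquad\text{for all }\theta\in\overline\Theta\setminus\{\tz\}.
\end{equation}

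Suppose that $L(\M\theta)=L(\theta)$. Then no update changes $\theta$. So the first two terms of \eqref{score} have mean zero, and \eqref{KKT} holds with $G'=G$. Steps 1 and 2 of Section \ref{sec_bal} apply on the boundary as well, by \eqref{unif} and the concavity of $\kappa$. We may thus assume $\beta=\beta_0$ and $\Lam=\Lam_0$. If $a,b>0$, Section \ref{sec_shape} gives $G=G_0$.

Let $b=0$. By \eqref{KKT}, the integral \eqref{shape} is nonpositive whenever the coefficient of $v$ in $\psi$ is nonpositive. As before, $f_0-f$ has $S\le3$ sign changes. If $S\le2$, the construction of Section \ref{sec_shape} can be carried out in $\mathrm{span}\{1,u\}$ or $\mathrm{span}\{1,u,\log u\}$, and we get a contradiction.

If $S=3$, take the $\psi$ constructed there. By (D), both $\psi$ and $G_0-G$ have exactly three sign changes, so the coefficients of $u$ and $v$ in $\psi$ are nonzero. The two transforms have the same sign for large $q$. Hence $\psi$ and $G_0-G$ have the same sign near $u=0$, and therefore also near $u=\infty$. Since $b_0>0=b$, the sign near $u=0$ is negative. So the coefficient of $v$ in $\psi$ is negative, again a contradiction.

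The case $a=0$ is the same, with $u$ and $v$ interchanged and the sign near $u=\infty$ in place of that near $0$. This proves \eqref{ascent}. In particular, $\tz$ is the unique maximizer of $L$ and $\M\tz=\tz$.

\subsection{Step 2: level sets}

We show that on each set $\{L\ge c\}$, the pair $(\beta,\tau)$ stays in a compact set and $\zeta$ is bounded away from $0$.

Suppose not. By Assumption \ref{as}(3), we can find a sequence in this set, unit vectors $\mathbf e_l$, and a set of $\xi$ of positive measure with the following property. Under the $l$th parameter, $\mathbf e_l^\top(Y-x\beta_0)$ has the law of $\mu_l+\sigma_l\sqrt v\,Z$ with $Z\sim N(0,1)$, where
\[
\text{either}\quad\zeta_l\to0,\qquad\text{or}\quad\inf_l\zeta_l>0\ \text{ and }\ |\mu_l|+|\log\sigma_l|\to\infty.
\]
Here $\mathbf e_l$ is a coordinate vector or, for unstructured scale, possibly an extreme eigenvector of $\Lam$.

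Let $A_l$ be the event that $\mathbf e_l^\top(Y-x\beta_0)$ falls in $[1,2]$ if $\mu_l\le0$, and in $[-2,-1]$ otherwise. Its true probability is bounded away from $0$. Under the fitted law it requires
\[
\sqrt v\,|Z|\in\sigma_l^{-1}\big[\,|\mu_l|+1,\ |\mu_l|+2\,\big].
\]
If $\zeta_l\to0$, the density of $\log v$ tends to $0$ uniformly by \eqref{quad}, and so does this probability. In the other case, along subsequences, $\sqrt v|Z|$ converges in law to a limit without atoms, while the interval either has vanishing length or moves to infinity. So the fitted probability of $A_l$ always tends to $0$. The Kullback--Leibler divergence at $\xi$ then tends to infinity, and Fatou's lemma contradicts $L\ge c$.

\subsection{Step 3: the Gaussian limit is repelling}

We show that $\zeta^{(l)}\to\infty$ is impossible. Suppose that it holds. Then $\omega(q)\to1$ for each $q$ (Appendix \ref{app_gauss}), and \eqref{unif} provides domination. The gains of the first two updates tend to $0$, since $L(\theta^{(l)})$ is increasing and bounded. Every limit point of $(\beta^{(l)},\tau^{(l)})$ thus solves the Gaussian likelihood equations, whose only solution is $\beta=\beta_0$, $\Lam=E_0[v]\Lam_0$. Consequently
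\begin{equation}\label{overdisp}
E_0q\to m,\qquad\var_0\,q\to m+\varrho,\qquad\varrho:=m(m+1)\frac{\var_0\,v}{(E_0v)^2}>0.
\end{equation}

We measure the spread of $G$ by the two scale-invariant quantities
\[
\Delta_+(G)=\log E_Gu-E_G\log u,\qquad\Delta_-(G)=\log E_Gv-E_G\log v.
\]
Appendix \ref{app_gauss} shows that \eqref{overdisp} implies, for $G=G^{(l)}$,
\begin{equation}\label{spread}
\Delta_\pm(G)=\frac{1+o(1)}{2\zeta},\qquad
\Delta_\pm(\widetilde G)\ge\Delta_\pm(G)+\frac{\varrho+o(1)}{2\zeta^2}.
\end{equation}
We deduce that $\Delta_+(G')>\Delta_+(G)$ for large $l$. If $a'>0$, then $\Delta_+(G')=\Delta_+(\widetilde G)$ by \eqref{KKT}, and we are done.

If $a'=0$, then $v$ is gamma under $G'$, and $\Delta_-(G')=\Delta_-(\widetilde G)>\Delta_-(G)$. For a gamma law with shape $\lambda$,
\[
\Delta_-=\log\lambda-\Psi(\lambda),\qquad\Delta_+=\Psi(\lambda)-\log(\lambda-1)\quad(\lambda>1),
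\]
and both are strictly decreasing in $\lambda$. Let $G''$ be the gamma law with the same $Ev$ and $E\log v$ as $G$. For large $l$ its shape exceeds $1$, and $G'$ has a smaller shape, so $\Delta_+(G')>\Delta_+(G'')$. The symmetrized Kullback--Leibler divergence between $G$ and $G''$ equals $a(E_{G''}u-E_Gu)$, and $G''=G$ if $a=0$. Hence $\Delta_+(G'')\ge\Delta_+(G)$, as required.

So $\Delta_+(G^{(l)})$ is eventually increasing. This contradicts its convergence to $0$ in \eqref{spread}.

By this and Step 2, the sequence $\theta^{(l)}$ has a limit point in $\overline\Theta$. By \eqref{ascent} and continuity, every such point is $\tz$, and so $L(\theta^{(l)})\to L(\tz)$. No subsequence can then have $\zeta\to\infty$, since by Pinsker's inequality $p_0$ would be Gaussian. This proves part (1).

\subsection{Step 4: the sample algorithm}

Since $n\ge p_\beta+3$, there is an orthogonal projection $P=P(\xi)$ of rank $3$ with $Px=0$, and $|e|\ge|PY|$ for all $\beta$. On compact subsets of $\overline\Theta$, the integrands of Step 1 therefore have the envelope $C(1+|PY|^{-2})(1+|Y|^2)$. It is bounded in $L^{9/8}$ uniformly in $\xi$. The uniform law of large numbers and the strict convexity of the updates give $\M_N\to\M$ in probability, uniformly on compact sets.

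Take closed balls $B'\subset\mathrm{int}\,B$ centred at $\tz$, inside the region $a,b>0$, with $\M(B')\subset\mathrm{int}\,B$. Choose $\varepsilon>0$ such that $L<L(\tz)-3\varepsilon$ on $B\setminus\mathrm{int}\,B'$, and put $V=\{\theta\in\mathrm{int}\,B':L(\theta)>L(\tz)-\varepsilon\}$. By part (1) and continuity, $K$ is covered by finitely many compact sets, each of which is mapped into $V$ by some power of $\M$. With probability tending to $1$, the following then hold together:
\begin{itemize}
\item every $\M_N$-orbit starting in $K$ visits $V$;
\item $\M_N(B')\subset B$ and $\sup_B|\ell_N/N-L|<\varepsilon$;
\item $\tes$ is the only stationary point of $\ell_N$ in $B$.
\end{itemize}
After its visit to $V$, an orbit satisfies $\ell_N/N>L(\tz)-2\varepsilon$ forever. By induction it stays in $B'$. Its limit points are fixed by $\M_N$, hence stationary, hence equal to $\tes$. This proves part (2).\qed

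\section{Skewed models}\label{sec_skew}

We return to \eqref{model} with GIG mixing and $\delta,\gamma>0$. Integrating out $v$ gives, as in \cite{FM},
\begin{equation}\label{GH}
\log p_\theta(Y)=C(\eta)-\tfrac12\log|\Lam|+s^\top\Lam^{-1}e+(\lambda-m)\log(B/A)+\log K_{\lambda-m}(AB),
\end{equation}
where $A^2=\gamma^2+s^\top\Lam^{-1}s$, $B^2=\delta^2+e^\top\Lam^{-1}e$, and $K_\nu$ is the modified Bessel function of the second kind.

\subsection{The hyperbolic distribution}

Let $\lambda=(n+1)/2$ and suppose there are no covariates, so that the location $\mu\in\R^n$, $s$, $\Lam$, $\delta$, and $\gamma$ are all free. Rescaling so that $A=1$, we have $p_\theta=e^{-V}$ with
\[
V(Y)=\sqrt{Q(Y)}-\rho^\top Y+c,\qquad Q(Y)=\delta^2+(Y-\mu)^\top\Lam^{-1}(Y-\mu),\qquad\rho^\top\Lam\rho<1,
\]
where $\rho=\Lam^{-1}s$ and $c$ is the normalizing constant.

\begin{thm}\label{thm_hyp}
For the hyperbolic family in any dimension $n\ge1$, the true value is the only stationary point of $L$.
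\end{thm}

\begin{proof}
Let $\mathcal H$ be the space of functions $R_2/\sqrt Q+R_1$, where $R_j$ is a polynomial of degree at most $j$. The pair $(Q,\rho)$ ranges over an open set, so the scores and the constants span $\mathcal H$. Thus $\theta$ is stationary exactly when $E_0H=E_\theta H$ for all $H\in\mathcal H$. Assume this, and translate so that $\mu_0=0$.

We first show that $V>c_0$ everywhere. Integration by parts gives $E_\theta\nabla V=0$ and $E_\theta[Y^\top\nabla V]=n$. Taking $E_\theta$ in the convexity inequality $V(Y')\ge V(Y)+\nabla V(Y)^\top(Y'-Y)$, we obtain the familiar bound $\min V\ge E_\theta V-n$ (cf.\ \cite{Fra}). On the other hand, $Y^\top\nabla V_0=V_0-c_0-\delta_0^2/\sqrt{Q_0}$, so $E_0V_0>c_0+n$. Since $V\in\mathcal H$, and since the Kullback--Leibler divergence is nonnegative,
\[
\min V\ge E_\theta V-n=E_0V-n\ge E_0V_0-n>c_0.
\]

Now put $Z=V-c_0+\rho_0^\top Y$. This is $\sqrt Q$ plus an affine function, so $H=(Z^2-Q_0)/\sqrt Q$ belongs to $\mathcal H$. Moreover,
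\[
Z-\sqrt{Q_0}=V-V_0,\qquad Z+\sqrt{Q_0}=(V-c_0)+\big(\sqrt{Q_0}+\rho_0^\top Y\big)>0.
\]
So $H$ has the sign of $p_0-p_\theta$, and $\int H(p_0-p_\theta)=0$ forces $p_\theta=p_0$.
\end{proof}

\subsection{An inconsistent local maximum}

Theorem \ref{thm_bal} allows covariates and Theorem \ref{thm_hyp} allows skewness. The two cannot be combined, even in the linear random-slope model
\begin{equation}\label{slope}
Y_i=z_i(\beta+\alpha v_i)\,\mathbf e+\sqrt{v_i}\,\epsilon_i,\qquad\mathbf e=n^{-1/2}(1,\dots,1)^\top,\quad z_i,\beta,\alpha\in\R.
\end{equation}

\begin{thm}\label{thm_bad}
Fix $n\ge1$, $\beta_0=0$, $\alpha_0>0$, and any GIG law with $\delta_0,\gamma_0>0$. Let $\lambda$ be known or unknown. There are a two-point law $\Pi$ for $z$ and a compact set $K\subset\{|\alpha|<\alpha_0/2\}$ such that $\max_KL>\max_{\p K}L$. Consequently, with probability tending to $1$, $\ell_N$ has a local maximum in $K$.
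\end{thm}

\begin{proof}
Let $z=t$ with probability $1-Ct^4$ and $z=1/t$ with probability $Ct^4$. Write $\eta=\eta_0+t\bar\eta$. We compute the limit of $t^{-2}\{L(\tz)-L(\theta)\}$ as $t\downarrow0$, locally uniformly in $(\beta,\alpha,\bar\eta)$.

For $z=t$, both laws lie within $O(t)$ of the symmetric law with parameter $\eta_0$. At that law, the scores for the location and the skewness along $\mathbf e$ are $\omega(q)\mathbf e^\top Y$ and $\mathbf e^\top Y$. Call their variances $I_1$ and $I_2$. Their covariance is $1$, by integration by parts. They are odd in $Y$, hence orthogonal to the $\eta$-score, whose covariance matrix $I_\eta$ is positive definite by (D). The divergence divided by $t^2$ therefore tends to
\[
\tfrac12I_1\beta^2+\beta(\alpha-\alpha_0)+\tfrac12I_2(\alpha-\alpha_0)^2+\tfrac12\bar\eta^\top I_\eta\bar\eta.
\]

For $z=1/t$, we use \eqref{GH} and the estimate $\log K_\nu(r)=-r+O(1+|\log r|)$, valid for bounded $\nu$ and $r$ bounded away from $0$. We have $ts=\alpha\mathbf e$ and $te=(\alpha_0v-\beta)\mathbf e+t\sqrt v\,\epsilon$. It follows that
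\[
-t^2E_0[\log p_\theta\,|\,z=1/t]\to E_0\big[\,|\alpha||\alpha_0v-\beta|-\alpha(\alpha_0v-\beta)\big]=2E_0\{\alpha(\beta-\alpha_0v)\}_+,
\]
which vanishes at the true value. With $\beta_*=\alpha_0/I_1>0$, the total limit is a constant plus
\[
\tfrac12I_1(\beta-\beta_*)^2+\tfrac12\bar\eta^\top I_\eta\bar\eta+\tfrac12I_2\alpha^2+\alpha(\beta-I_2\alpha_0)+2C\,E_0\{\alpha(\beta-\alpha_0v)\}_+.
\]
Since $v$ has support $[0,\infty)$, the last term is at least $Cc|\alpha|$ for $\beta$ near $\beta_*$, where $c>0$ does not depend on $C$. For large $C$, the limit thus has a strict local minimum at $(\beta_*,0,0)$. Take a small closed ball around this point, then fix $t$ small enough, and let $K$ be the corresponding set of $(\beta,\alpha,\eta)$. The last assertion follows from the uniform law of large numbers.
\end{proof}

\begin{rem}[The inverse-Gaussian experiment of \cite{FM}]
The failed run in \cite[Table 3]{FM} has $\lambda=-1/2$ and ends at $\gamma=0.000$. For this $\lambda$ and any data,
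\[
\p_\gamma\ell_N=N\delta-\gamma\sum_iE_\theta[v_i|Y_i]\to N\delta>0\qquad\text{as }\gamma\downarrow0.
\]
So there is never a local maximum with $\gamma=0$ and $\delta>0$. A search that stops there has stalled for numerical reasons.
\end{rem}

\section{Concluding remarks}\label{sec_cr}

In the symmetric models treated here, estimating the shape of the random-scale distribution creates no wrong stationary point in the limit. In the setting of Theorem \ref{thm_EM}, no preliminary estimator is needed either. For skewed regression, Theorem \ref{thm_bad} shows that the concern raised in \cite{FM} is justified, and a consistent initial estimator keeps its role. The following questions are not settled by our results.

\begin{enumerate}
\item \textit{Other unbalanced models.}
Inequalities \eqref{loc} and \eqref{jensen} hold for all designs, but Lemma \ref{lem_t} is specific to inverse-gamma mixing and linear scale structure. We do not know whether Theorem \ref{thm_bal} holds for general unbalanced designs, or whether Theorem \ref{thm_t} extends to $n_i=1$.

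\item \textit{Skewness without covariates.}
The proof of Theorem \ref{thm_hyp} relies on $K_{1/2}$ being elementary. Other values of $\lambda$, including the normal inverse Gaussian case, remain open.

\item \textit{Rates.}
Theorem \ref{thm_EM} bounds neither the required sample size nor the number of iterations. Both may be large when the true law is close to Gaussian, where $L$ is nearly flat in the GIG parameters.
\end{enumerate}

\appendix

\section{Conditional moments}\label{app_mom}

The posterior density of $y$ is proportional to $\exp\{\kappa(y)+my-qe^y\}$. Integration by parts against $e^{-jy}$ gives
\begin{equation}\label{ibp}
E_G[v^j\{m-j+\kappa'(y)\}\,|\,q]=q\,E_G[v^{j-1}|q].
\end{equation}

\subsection{Envelopes}

Under (F1) and (F3), we have $v^j\{m-j+\kappa'(y)\}\ge v^j-C$ for each integer $j\ge1$, locally uniformly in $\eta$. By induction, $E_G[v^j|q]\le C(1+q)^j$. Also $E_G[u^j|q]\le E_G[u^j|0]<\infty$. The derivatives of $\log p_\theta$ are polynomials in $Y$ and in posterior moments of $u$, $v$, and $\log u$. So they have locally uniform polynomial envelopes, and $Y$ has moments of all orders.

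Under (F2), the explicit density shows that these derivatives are $O(1+\log(1+|Y|))$, and this bound has moments of all orders. These envelopes justify the differentiations and the limit theorems of Section \ref{sec_sym}.

\subsection{Proof of \eqref{unif}}

Here $\kappa'=a-b-au+bv$ and $m>1$. With $\bar v=E_G[v|q]$, the cases $j=-1$ and $j=1$ of \eqref{ibp} and Jensen's inequality give
\[
(a+q)\omega^2\le b(1-\omega)+(a+m+1)\omega,\qquad b\bar v(\bar v-1)+(a+m-1)\bar v\le a+q.
\]
If $\omega\ge1$, the first inequality yields $\omega\le(a+m+1)/(a+q)\le\max\{1,(m+1)/q\}$. If $\bar v\ge1$, the second yields $\bar v\le(a+q)/(a+m-1)\le\max\{1,q/(m-1)\}$.

\section{Proof of Lemma \ref{lem_t}}\label{app_t}

Write $t=r-1>-1$, $d=k_0-k$, $k_*=\min(k,k_0)$, and $J_m=J_m(r)$. We regard $m$ as a real variable, with $J_0=0$. We realize $X_m$ as $\Gamma_m/u$, where $u$ is gamma with shape $k_0$ and rate $r$.

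\subsection{Unit increments}

Let $m\ge1$, and put $c=k+m-1$, $c_0=k_0+m-1$, and $R=(r+X_m)/(1+X_m)$. Given $u$, the variable $X_m$ is $X_{m-1}$ plus an independent exponential variable with rate $u$. Also $E[1/u|X_m]=(r+X_m)/c_0$. For $F(X)=\log(1+X)$ and $F(X)=1/(1+X)$, it follows that
\[
EF(X_m)-EF(X_{m-1})=E[F'(X_m)/u]=c_0^{-1}E[F'(X_m)(r+X_m)].
\]
Substituting this in \eqref{J}, and using $t/(1+X_m)=R-1$ and $d=c_0-c$, we obtain
\begin{equation}\label{incr}
J_m-J_{m-1}=-E(R-1)+\frac{c}{c_0}E[R(R-1)]+d\Big(\frac1c-\frac{ER}{c_0}\Big)=\frac{E(cR-c_0)^2}{c\,c_0}>0.
\end{equation}
The inequality is strict because $(t,d)\ne(0,0)$. This settles integer $m$, and it remains to show that $J_{3/2}>0$.

\subsection{A Laplace transform in $m$}

For fixed $u>0$,
\[
E\log\Big(1+\frac{\Gamma_m}{u}\Big)=\int_0^\infty e^{-us}\,\frac{1-(1+s)^{-m}}{s}\,ds,\qquad
E\frac{\Gamma_m}{u+\Gamma_m}=m\int_0^\infty e^{-us}(1+s)^{-m-1}ds.
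\]
Both expressions in braces in \eqref{J} vanish if the law of $u$ is replaced by that of $\Gamma_k$. Put $1+s=z=e^x$. The difference between the Laplace transforms of the two laws is
\[
D(x)=\Big(\frac{r}{z+t}\Big)^{k_0}-z^{-k},
\]
and therefore
\[
J_m=t(k+m)m\int_0^\infty De^{-mx}dx-d\int_0^\infty D\,\frac{1-e^{-mx}}{1-e^{-x}}\,dx.
\]
If $d=0$, then $D$ has the sign of $t$, and $J_m>0$. Let $d\ne0$ from now on. Since $D(0)=0$, integration by parts gives $J_m=m\Phi(m)$, where
\[
\Phi(m)=\int_0^\infty e^{-mx}H(x)dx,\qquad H(x)=t(D'+kD)(x)-d\int_x^\infty\frac{D(x')}{1-e^{-x'}}\,dx'.
\]
As $x\to\infty$,
\begin{equation}\label{tail}
e^{k_*x}H(x)\to
\begin{cases}d/k&\text{if }d>0,\\ |d|\,r^{k_0}(t+1/k_0)&\text{if }d<0.\end{cases}
\end{equation}
So $\Phi$, and with it $J_m$, extends analytically to $m>-k_*$.

\subsection{$\Phi$ has at most three zeros}

Put $\sigma=(z-1)/(z+t)$, which increases from $0$ to $1$. Then $r/(z+t)=1-\sigma$ and $z=(1+t\sigma)/(1-\sigma)$. Direct differentiation gives
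\[
(1-e^{-x})(1-\sigma)^{-k_0}H'(x)=P(\sigma)-d\,F(\sigma),
\]
where now
\[
P(\sigma)=d+tk_0\sigma\Big\{\frac{(k_0+1)(1+t\sigma)}{r}-k-1\Big\},\qquad F(\sigma)=(1+t\sigma)^{-k}(1-\sigma)^{-d}.
\]
The function $P/F-d$ vanishes at $\sigma=0$. Its derivative, multiplied by the positive function $(1+t\sigma)(1-\sigma)F$, is a polynomial of degree at most $3$. This polynomial is not zero, since otherwise $H\equiv0$, contrary to $J_1>0$. By Rolle's theorem $H'$ has at most three zeros in $(0,\infty)$. Because $H(\infty)=0$, so has $H$. By (D), $\Phi$ has at most three zeros in $(-k_*,\infty)$, counted with multiplicity.

\subsection{Conclusion}

Suppose that $J_{3/2}\le0$. By \eqref{incr},
\[
\Phi(\tfrac12)<0,\qquad\Phi(1)>0,\qquad\Phi(\tfrac32)\le0,\qquad\Phi(2)>0.
\]
So $\Phi$ has three zeros in $(\frac12,2)$, counted with multiplicity. To reach a contradiction, it suffices to find a point to the left of $\frac12$ where $\Phi>0$.

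If $k_*\le1$, the limit in \eqref{tail} is positive, since $t>-1$. Then $\Phi(m)\to+\infty$ as $m\downarrow-k_*$.

If $k_*>1$, both sides of the identity in \eqref{incr} are analytic on $m>0$, where $c,c_0>0$. So \eqref{incr} also holds at $m=\frac12$. This gives $J_{-1/2}<J_{1/2}<0$, that is, $\Phi(-\frac12)>0$.\qed

\section{Expansions near the Gaussian limit}\label{app_gauss}

We prove \eqref{spread}. Let $G_{a,b}$ be the law \eqref{quad}, and let $\zeta\to\infty$. All estimates are uniform in $a/\zeta\in[0,1]$.

\subsection{The mixing law}

We have $h(\pm y)\sim y^2/2$ near $0$, and $h(\pm y)\ge c\min(y^2,|y|)$ everywhere. By dominated convergence, $\sqrt\zeta\,y$ converges to $N(0,1)$ with all moments, even after weighting by a fixed power of $e^{\pm y}$. In particular, $Ee^{\pm y}=1+o(\zeta^{-1/2})$ and $\Delta_\pm=(1+o(1))/(2\zeta)$.

Differentiating an expectation in $a$ or $b$ produces minus the covariance with $h(y)$ or $h(-y)$. For example,
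\[
\p_a\Delta_+=-\cov\Big(\frac{e^y}{Ee^y}-y,\,h(y)\Big)=-\var\,h(y)+o(\zeta^{-1/2})\cov(e^y,h(y)).
\]
Since $\var(y^2/2)\sim1/(2\zeta^2)$, this computation and its analogues give
\begin{equation}\label{grad}
\nabla_{a,b}\Delta_\pm=-\frac{(1,1)+o(1)}{2\zeta^2},\qquad\nabla_{a,b}\log Ee^{\pm y}=O(\zeta^{-3/2}).
\end{equation}

\subsection{The posterior law}

Given $q$, the posterior law of $y$ is that under $G_{a_q,b_q}$ shifted by its mode $y_q$, where
\[
a_q=(a+q)e^{y_q},\qquad b_q=be^{-y_q},\qquad a_q-b_q=a-b+m.
\]
On the event $\mathcal A=\{q\le\zeta^{1/4}\}$, these equations give
\begin{equation}\label{post}
y_q=\frac{m-q}{\zeta}+O\Big(\frac{(1+q)^2}{\zeta^2}\Big),\qquad
a_q-a-m=b_q-b=\frac b\zeta(q-m)+O\Big(\frac{(1+q)^2}{\zeta}\Big).
\end{equation}
Put $c_q=\log E_G[e^{\pm y}|q]$. By \eqref{grad} and \eqref{post},
\begin{equation}\label{cq}
c_q=\log E_Ge^{\pm y}\pm\frac{m-q}{\zeta}+o\Big(\frac{1+q}{\zeta}\Big)\qquad\text{on }\mathcal A.
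\end{equation}
In particular, $\omega(q)\to1$ for each $q$.

\subsection{The averaged posterior law}

For any law, $\Delta_\pm=\min_cE\,h(\pm y-c)$. Conditioning on $q$ gives the exact decomposition
\[
\Delta_\pm(\widetilde G)=E_0\Delta_\pm(G_{a_q,b_q})+\min_cE_0\,h(c_q-c).
\]
Both integrands are nonnegative, so restricting the expectations to $\mathcal A$ yields a lower bound. Along the sequence considered in Section \ref{sec_EM}, all moments of $q$ are bounded. Hence the complement of $\mathcal A$ has probability smaller than any power of $1/\zeta$.

By \eqref{grad} and \eqref{post}, the first restricted term is
\[
\Delta_\pm(G)-\frac{m+2(b/\zeta)(E_0q-m)+o(1)}{2\zeta^2}.
\]
In the second, the minimizing $c$ lies in the convex hull of the values of $c_q$ on $\mathcal A$, an interval of length $o(1)$. By \eqref{cq}, that term is $(\var_0\,q+o(1))/(2\zeta^2)$. Adding the two terms and using \eqref{overdisp}, we obtain \eqref{spread}.\qed

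\end{document}
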